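# A short proof of De Lathauwer's Kruskal-type uniqueness theorems for block term decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Lathauwer proved that a decomposition of a real or complex third-order tensor in $R$ rank-$(L,M,N)$ terms is essentially unique if the cores are generic, $N>L+M-2$, and $k'_{\mathbf A}+k'_{\mathbf B}+k'_{\mathbf C}\ge 2R+2$. His theorem considers only alternative decompositions whose first two factor matrices have maximal $k'$-rank. We give a short, self-contained proof that also removes this restriction. It uses Sylvester's rank inequality and a covering argument, and it needs neither a permutation lemma nor induction. The same argument proves the corresponding theorem for rank-$(L_r,L_r,1)$ terms. There, if the $L_r$ are not all equal, we assume that the first two $k'$-ranks of the alternative decomposition are at least those of the given one.

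**Key words.** multilinear algebra, higher-order tensor, block term decomposition, Kruskal's condition, uniqueness

**AMS subject classifications.** 15A03, 15A69

## 1. Introduction

Kruskal's theorem [7] states that a sum of $R$ rank-1 tensors determines its terms when the $k$-ranks of the three factor matrices add up to at least $2R+2$. De Lathauwer [3] extended it to terms of low multilinear rank. His main result, [3, Theorem 5.5], concerns rank-$(L,M,N)$ terms with generic cores and $N>L+M-2$. Its companion, [3, Theorem 4.7], concerns rank-$(L_r,L_r,1)$ terms.

The proofs in [3] follow Kruskal's plan, as presented in [12], and have four stages. First, the ranks of linear combinations of slices are estimated. Second, a block version of Kruskal's permutation lemma, proved in the separate paper [2], identifies two factor matrices, each up to its own permutation. Third, the two permutations are shown to agree. Fourth, a lemma on Khatri–Rao products, also from [2], yields the terms. We know of no other proof of [3, Theorem 5.5]. Other uniqueness conditions for terms with one mode-$n$ rank equal to 1 are given in [5].

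For rank-1 terms several proofs are available. Landsberg [8] condenses Kruskal's argument and keeps the permutation lemma. Rhodes [10] combines simultaneous diagonalization with induction on $R$. Lovitz and Petrov [9] prove a splitting theorem by means of ear decompositions of matroids. Taveira Blomenhofer and Lovitz [1] recover each factor matrix by a descending induction on arrangements of subspaces, and then match the permutations. Sivan [11] gives a spectral proof that rests on a theorem of Lovász.

In this paper we keep the first of the four stages and replace the other three by one observation. Order the first two modes so that $k'_{\mathbf A}\ge k'_{\mathbf B}$, and put $p=R-k'_{\mathbf A}+1$. Kruskal's inequality then gives $k'_{\mathbf C}\ge 2p$, so a mode-3 vector has at most one expansion in $p$ or fewer blocks of $\mathbf C$. This attaches a well-defined support to each term of an alternative decomposition. The $R$ supports cover all $R$ indices, while any $p$ of them cover at most $p$. Hence they are distinct singletons, and the terms can be compared one by one.

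Several ingredients are borrowed. The estimate in Lemma 3.1 is Kruskal's, in the block form of [3, Lemmas 4.3 and 5.2]. The parameter count in Lemma 6.1 is also indicated in [3]. Combinations of slices in which only $p$ terms survive are central to [4] and [1], and the rank-1 case of Lemma 3.2 occurs in the proof of [1, Theorem 3.3]. Rhodes [10] already uses information about one mode to identify another. Uniqueness of sparse expansions is a standard fact; see, e.g., [6]. Our contribution is the support argument in section 4.

Section 2 recalls the decompositions, and section 3 contains two lemmas. In section 4 we prove one general theorem, which is specialized in sections 5 and 6.

### 1.1. Notation and basic definitions

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and $[R]=\{1,\dots,R\}$. Orthogonality refers to the bilinear form $\mathbf x^T\mathbf u$, also over $\mathbb C$. A property is *generic* if it holds outside a set of Lebesgue measure zero.

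Let $\mathcal T\in\mathbb K^{I\times J\times K}$. Its *mode-$n$ space* is the span of the vectors obtained by varying the $n$th index and fixing the other two. The dimension of this space is the *mode-$n$ rank*. The *mode-1 contraction* of $\mathcal T$ with $\mathbf x\in\mathbb K^I$ is the $(J\times K)$ matrix
$$\mathcal T(\mathbf x)=\sum_{i=1}^I x_i\,(\mathcal T)_{i,:,:}.$$
Mode-2 contractions are defined analogously. For $\mathbf y\in\mathbb K^J$ we write $\mathcal T(\mathbf x,\mathbf y)=\mathcal T(\mathbf x)^T\mathbf y\in\mathbb K^K$. If $U,V,W$ are the three mode spaces of $\mathcal T$, the definitions give the following facts.

- We have $\mathcal T(\mathbf x)=\mathbf 0$ if and only if $\mathbf x\perp U$.
- The columns of $\mathcal T(\mathbf x)$ lie in $V$, and its rows lie in $W$.
- The vector $\mathcal T(\mathbf x,\mathbf y)$ depends only on the linear functionals induced by $\mathbf x$ on $U$ and by $\mathbf y$ on $V$. These vectors span $W$.

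Subspaces are *independent* if their sum is direct. Functionals prescribed separately on independent subspaces can be induced by a single vector.

**Definition 1.1.** The *$k'$-rank* of a family of $R$ subspaces is the largest $k\le R$ such that every $k$ members of the family are independent.

## 2. Block term decompositions

We consider two decompositions of the same tensor,
$$\mathcal T=\sum_{r=1}^R\mathcal T_r=\sum_{s=1}^R\bar{\mathcal T}_s,\qquad \mathcal T_r\neq\mathcal O\ \text{ for all } r. \tag{2.1}$$
The mode spaces of $\mathcal T_r$ are denoted by $U_r,V_r,W_r$, and the $k'$-ranks of these three families by $k'_{\mathbf A},k'_{\mathbf B},k'_{\mathbf C}$. For $S\subseteq[R]$ we put $U_S=\sum_{r\in S}U_r$, and similarly in the other modes. Bars refer to the second decomposition.

**Definition 2.1** ([3]). A decomposition *in rank-$(L_r,L_r,1)$ terms* has
$$\mathcal T_r=(\mathbf A_r\mathbf B_r^T)\circ\mathbf c_r,$$
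where $\circ$ is the outer product, $\mathbf A_r\in\mathbb K^{I\times L_r}$ and $\mathbf B_r\in\mathbb K^{J\times L_r}$ have full column rank, and $\mathbf c_r\ne\mathbf 0$.

**Definition 2.2** ([3]). A decomposition *in rank-$(L,M,N)$ terms* has
$$\mathcal T_r=\mathcal D_r\bullet_1\mathbf A_r\bullet_2\mathbf B_r\bullet_3\mathbf C_r,\qquad\text{that is,}\qquad \mathcal T_r(\mathbf x)=\mathbf B_r\,\mathcal D_r(\mathbf A_r^T\mathbf x)\,\mathbf C_r^T .$$
Here the core $\mathcal D_r\in\mathbb K^{L\times M\times N}$ has mode-$n$ ranks $L,M,N$, and $\mathbf A_r,\mathbf B_r,\mathbf C_r$ have full column rank.

In both cases $U_r,V_r,W_r$ are the column spaces of the three factors of $\mathcal T_r$. Our $k'$-ranks are therefore those of the partitioned matrices $\mathbf A=[\mathbf A_1\ \dots\ \mathbf A_R]$, $\mathbf B$, and $\mathbf C$ in [3].

A term determines these column spaces. It thus determines its factors up to changes of basis, which are compensated in the core or in the other factors. Consequently, two decompositions of the same type are *essentially equal* in the sense of [3] exactly when they have the same terms up to order.

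## 3. Basic lemmas

We work under two hypotheses on (2.1).

**(H1)** $k'_{\mathbf A}+k'_{\mathbf B}+k'_{\mathbf C}\ge 2R+2$.

**(H2)** For $n=1,2$ there is an integer $\mu_n\ge1$ such that every nonzero mode-$n$ contraction of every $\mathcal T_r$ has rank exactly $\mu_n$, and every mode-$n$ contraction of every $\bar{\mathcal T}_s$ has rank at most $\mu_n$.

Both hypotheses are preserved when modes 1 and 2 are exchanged. We use Sylvester's inequality: if $\mathbf F$ and $\mathbf G$ both have $d$ columns, then $\operatorname{rank}(\mathbf F\mathbf G^T)\ge\operatorname{rank}\mathbf F+\operatorname{rank}\mathbf G-d$.

**Lemma 3.1.** *Assume* (H1) *and* (H2). *If $S\subseteq[R]$ and $|S|\ge k'_{\mathbf A}-1$, then $U_r\subseteq\bar U_S$ for at least $|S|$ indices $r$.*

*Proof.* Let $Q=\{r:U_r\not\subseteq\bar U_S\}$ and $q=|Q|$. A vector space over $\mathbb K$ is not a finite union of proper subspaces. Hence there is an $\mathbf x\perp\bar U_S$ such that $\mathcal T_r(\mathbf x)\ne\mathbf 0$ precisely for $r\in Q$.

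For $r\in Q$ write $\mathcal T_r(\mathbf x)=\mathbf F_r\mathbf G_r^T$, where $\mathbf F_r$ and $\mathbf G_r$ have $\mu_1$ independent columns, lying in $V_r$ and $W_r$, respectively. Concatenating these matrices gives $\mathcal T(\mathbf x)=\mathbf F\mathbf G^T$, with $\operatorname{rank}\mathbf F\ge\mu_1\min(q,k'_{\mathbf B})$ and $\operatorname{rank}\mathbf G\ge\mu_1\min(q,k'_{\mathbf C})$. On the other hand, $\bar{\mathcal T}_s(\mathbf x)=\mathbf 0$ for $s\in S$. Therefore
$$R-|S|\ \ge\ \frac{\operatorname{rank}\mathcal T(\mathbf x)}{\mu_1}\ \ge\ \min(q,k'_{\mathbf B})+\min(q,k'_{\mathbf C})-q .$$
The right-hand side equals one of $q$, $k'_{\mathbf B}$, $k'_{\mathbf C}$, $k'_{\mathbf B}+k'_{\mathbf C}-q$. Each of the last three is at least
$$k'_{\mathbf B}+k'_{\mathbf C}-R\ \ge\ R-k'_{\mathbf A}+2\ >\ R-|S|.$$
So the right-hand side equals $q$, and $q\le R-|S|$. ∎

The next lemma is needed only to remove the restriction that [3] places on the alternative decomposition.

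**Lemma 3.2.** *Assume* (H1) *and* (H2). *If $\dim\bar U_s\le L=\dim U_r$ for all $r,s$, then $k'_{\bar{\mathbf A}}\ge k'_{\mathbf A}$. If $\dim\bar V_s\le M=\dim V_r$ for all $r,s$, then $k'_{\bar{\mathbf B}}\ge k'_{\mathbf B}$.*

*Proof.* Let $|S|=k'_{\mathbf A}$. By Lemma 3.1, $\bar U_S$ contains $|S|$ of the spaces $U_r$, so $\dim\bar U_S\ge|S|L$. Hence the spaces $\bar U_s$, $s\in S$, are independent. The second claim follows by exchanging modes. ∎

## 4. A general uniqueness theorem

**Theorem 4.1.** *Suppose that the decompositions* (2.1) *satisfy* (H1), (H2), *and*
$$k'_{\bar{\mathbf A}}\ge k'_{\mathbf A},\qquad k'_{\bar{\mathbf B}}\ge k'_{\mathbf B}. \tag{4.1}$$
*Then they have the same terms up to order.*

*Proof.* By symmetry we may assume that $k'_{\mathbf A}\ge k'_{\mathbf B}$. Put $p=R-k'_{\mathbf A}+1$. Since no $k'$-rank exceeds $R$, (H1) gives
$$1\le p<R,\qquad k'_{\mathbf B}\ge p,\qquad k'_{\mathbf C}\ge 2R+2-2k'_{\mathbf A}=2p .$$
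Call a subset of $[R]$ *small* if it has at most $p$ elements. Any $2p$ of the spaces $W_r$ are independent, so
$$W_Q\cap W_{Q'}=W_{Q\cap Q'}\qquad\text{for small } Q,Q'. \tag{4.2}$$

Throughout, $P$ denotes a subset of $[R]$ with exactly $p$ elements. Its complement $P^c$ has $k'_{\mathbf A}-1$ elements. Define
$$X_P=(\bar U_{P^c})^\perp,\qquad P'=\{r:U_r\not\subseteq\bar U_{P^c}\}.$$
By Lemma 3.1, $P'$ is small. For $\mathbf x\in X_P$ we have $\mathcal T_r(\mathbf x)=\mathbf 0$ if $r\notin P'$, and $\bar{\mathcal T}_s(\mathbf x)=\mathbf 0$ if $s\notin P$. Thus
$$\sum_{r\in P'}\mathcal T_r(\mathbf x)=\sum_{s\in P}\bar{\mathcal T}_s(\mathbf x),\qquad \mathbf x\in X_P. \tag{4.3}$$

The spaces $X_P$ together span $\mathbb K^I$. Indeed, take $k'_{\mathbf A}$ of the spaces $\bar U_s$, which are independent by (4.1). The sums obtained by omitting one of them have the form $\bar U_{P^c}$ and intersect in $\{\mathbf 0\}$.

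(i) *Each alternative term has a support.* Let $s\in P$. By (4.1), the spaces $\bar U_t$, $t\in P^c\cup\{s\}$, are independent, and so are the spaces $\bar V_t$, $t\in P$. Hence a vector $\mathbf x\in X_P$ can induce any functional on $\bar U_s$, and a vector $\mathbf y\perp\bar V_{P\setminus\{s\}}$ can induce any functional on $\bar V_s$. For such vectors, (4.3) gives
$$\bar{\mathcal T}_s(\mathbf x,\mathbf y)=\sum_{r\in P'}\mathcal T_r(\mathbf x,\mathbf y)\in W_{P'} .$$
The vectors on the left span $\bar W_s$, so $\bar W_s\subseteq W_{P'}$. By (4.2), there is a least small set $\sigma(s)$ with $\bar W_s\subseteq W_{\sigma(s)}$. We call it the *support* of $\bar{\mathcal T}_s$. It satisfies
$$\sigma(s)\subseteq P'\qquad\text{whenever } s\in P. \tag{4.4}$$

(ii) *The supports cover $[R]$.* Fix $r$. Since $\mathcal T_r\neq\mathcal O$ and the $X_P$ span $\mathbb K^I$, we have $\mathcal T_r(\mathbf x)\ne\mathbf 0$ for some $P$ and some $\mathbf x\in X_P$. Split the rows of both sides of (4.3) along the direct sum $\bigoplus_{t\in P'}W_t$. The $W_r$-component of the left-hand side is $\mathcal T_r(\mathbf x)\neq\mathbf 0$. So some $\bar{\mathcal T}_s(\mathbf x)$ has a nonzero $W_r$-component, and $r\in\sigma(s)$.

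(iii) *The supports are distinct singletons.* Suppose that some $\sigma(s)$ contains two indices. Since $p<R$, we can choose $p-1$ further indices. By (ii), these $p+1$ indices are covered by $\sigma(s)$ and at most $p-1$ other supports. By (4.4), they then lie in a single set $P'$, which is impossible because $P'$ is small. Hence each of the $R$ supports has at most one element. As they cover $[R]$, we can renumber the alternative terms so that $\sigma(s)=\{s\}$ for all $s$.

(iv) *The terms agree.* Now $\bar W_r\subseteq W_r$ for all $r$. Moreover, (4.4) gives $P\subseteq P'$, so $P'=P$. Let $\mathbf x\in X_P$. Comparing $W_r$-components in (4.3) gives $\mathcal T_r(\mathbf x)=\bar{\mathcal T}_r(\mathbf x)$ for $r\in P$. For $r\notin P$, both matrices are zero. Since the $X_P$ span $\mathbb K^I$, we conclude that $\mathcal T_r=\bar{\mathcal T}_r$ for every $r$. ∎

*Remark 1.* The assumption in [3] is that $k'_{\bar{\mathbf A}}$ and $k'_{\bar{\mathbf B}}$ are as large as the dimensions permit. This implies (4.1), because $\mathbf A$ and $\mathbf B$ have the same dimensions and block sizes as $\bar{\mathbf A}$ and $\bar{\mathbf B}$.

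## 5. The decomposition in rank-$(L_r,L_r,1)$ terms

**Theorem 5.1.** *Consider two decompositions of $\mathcal T$ in rank-$(L_r,L_r,1)$ terms, $1\le r\le R$, the first of which satisfies* (H1). *If* (4.1) *holds, or if $L_1=\dots=L_R$, then they are essentially equal.*

*Proof.* The contraction $\mathcal T_r(\mathbf x)=(\mathbf B_r\mathbf A_r^T\mathbf x)\,\mathbf c_r^T$ has rank at most 1. The same holds in mode 2, and for the alternative terms. So (H2) holds with $\mu_1=\mu_2=1$. If the $L_r$ are equal, Lemma 3.2 supplies (4.1). Now apply Theorem 4.1. ∎

By Remark 1, this contains [3, Theorem 4.7], without its assumptions that the terms are generic and that $IJ\ge\sum_rL_r^2$. It also contains [3, Theorems 4.4 and 4.5], in which one $k'$-rank equals $R$. The case $L_1=\dots=L_R=1$ is Kruskal's theorem.

## 6. The decomposition in rank-$(L,M,N)$ terms

The only property of a core $\mathcal D\in\mathbb K^{L\times M\times N}$ that we need is
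$$\mathcal D(\mathbf u,\mathbf v)\ne\mathbf 0\qquad\text{for all nonzero }\mathbf u\in\mathbb K^L,\ \mathbf v\in\mathbb K^M. \tag{6.1}$$

**Lemma 6.1.** *If $N>L+M-2$, then a generic $\mathcal D$ satisfies* (6.1).

*Proof.* Suppose that $\mathcal D(\mathbf u,\mathbf v)=\mathbf 0$ with $\mathbf u,\mathbf v$ nonzero. After scaling, $u_l=v_m=1$ for some pair $(l,m)$. The equation then expresses the $N$ entries $d_{lm1},\dots,d_{lmN}$ as polynomials in the other $LMN-N$ entries of $\mathcal D$ and the remaining $L+M-2$ entries of $\mathbf u$ and $\mathbf v$. The cores that violate (6.1) therefore lie in the images of $LM$ polynomial maps, each defined on a space of dimension $LMN-N+L+M-2<LMN$. Such images have measure zero. ∎

We can now prove the main theorem.

**Theorem 6.2.** *Let $\mathcal T=\sum_{r=1}^R\mathcal T_r$ be a decomposition in rank-$(L,M,N)$ terms with*
$$k'_{\mathbf A}+k'_{\mathbf B}+k'_{\mathbf C}\ge2R+2 .$$
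*Suppose that every core satisfies* (6.1), *as is the case for generic cores when $N>L+M-2$. Then every decomposition of $\mathcal T$ in $R$ terms of mode-1 rank at most $L$ and mode-2 rank at most $M$ consists of $\mathcal T_1,\dots,\mathcal T_R$ in some order. In particular, the decomposition in $R$ rank-$(L,M,N)$ terms is essentially unique.*

*Proof.* By (6.1), the $(M\times N)$ matrix $\mathcal D_r(\mathbf u)$ has rank $M$ for every $\mathbf u\ne\mathbf 0$. Hence $\mathcal T_r(\mathbf x)=\mathbf B_r\,\mathcal D_r(\mathbf A_r^T\mathbf x)\,\mathbf C_r^T$ is zero or has rank $M$. The columns of $\bar{\mathcal T}_s(\mathbf x)$ lie in $\bar V_s$, so this matrix has rank at most $M$. The same reasoning applies in mode 2, with $L$ in place of $M$. Thus (H2) holds with $\mu_1=M$ and $\mu_2=L$. Lemma 3.2 gives (4.1), and Theorem 4.1 completes the proof. ∎

This contains [3, Theorem 5.5] and its special case [3, Theorem 5.3]. No assumption is made on the $k'$-ranks of the alternative decomposition or on the mode-3 ranks of its terms.

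*Remark 2.* Let $\mathbb K=\mathbb R$ and $L=M=N=2$. If the pencil formed by $(\mathcal D_r)_{1,:,:}$ and $(\mathcal D_r)_{2,:,:}$ has nonreal generalized eigenvalues, then $\det\mathcal D_r(\mathbf u)\neq0$ for all real $\mathbf u\ne\mathbf 0$. So (6.1) holds, and Theorem 6.2 also contains [3, Theorem 5.6].

## 7. Discussion and future research

The Kruskal-type theorems of [3] all follow from Theorem 4.1. Its proof estimates ranks in one mode and compares supports in another. Only one permutation ever arises, so there are no permutations to match, and the terms are obtained without first identifying the factor matrices. The results of [3] that rest on invariant subspaces are of a different kind and are not treated here.

In [3, section 7] it is asked whether there can be alternative decompositions whose $k'$-ranks are not maximal. In the setting of Theorem 6.2, and in that of Theorem 5.1 with equal $L_r$, there is no essentially different decomposition at all. For unequal $L_r$ the dimension count in Lemma 3.2 does not apply, and we have not determined whether (4.1) can be dropped.
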